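# Understanding the Consistency of Unnormalized Spectral Clustering Beyond Isolated Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed similarity function, unnormalized spectral clustering is known to be consistent when the eigenvalues it uses lie below the minimum of the degree function. In the remaining case, its eigenvectors are believed to collapse into uninformative spikes, and it has been unknown whether the partition converges. We settle this question for generic smooth models. Firstly, we prove that the eigenvector does concentrate on one sample point, but that its rescaled extension converges to the fixed point of an explicit integral operator. The rate is $n^{-1/q}$ for an effective dimension $q\ge3$, which is sharp, and at most $n^{-1/2}\log n$ for $q=2$. Secondly, we deduce that the sign partition converges. It can recover two clusters exactly even though the eigenvector is a spike. For $q=1$, we show that convergence can fail.

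## 1 Introduction

Spectral clustering groups a sample by means of the first eigenvectors of a graph Laplacian [von Luxburg, 2007]. Its oldest version takes the second eigenvector of the unnormalized Laplacian, called the Fiedler vector [Fiedler, 1973], and splits the sample according to the signs of its entries. A basic statistical requirement is consistency: the partition should approach a fixed partition of the data space as the sample grows.

However, the consistency theory of this algorithm is incomplete. The theorem of von Luxburg, Belkin and Bousquet [2008] requires the relevant population eigenvalue to lie outside the range of the degree function. They show that this condition can fail, and that the second sample eigenvalue then tends to the minimum degree. Using approximate eigenfunctions and simulations, they argue that the eigenvector resembles a Dirac function and gives no sensible clustering. This has become a standard argument against the unnormalized method [von Luxburg, 2007]. To our knowledge, no limit theorem for the partition is available in this case. Appendix A discusses further related work.

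We determine the limit in this paper. The eigenvalue approaches the essential spectrum, so there is no eigengap, and the usual out-of-sample extension has a vanishing denominator. We therefore study only the numerator of that extension. The entries of the eigenvector sum to zero, which lets us subtract one fixed column from the similarity function. This weakens the singularity and yields a compact operator. Our contributions are as follows.

- We prove that the eigenvector localizes on one point, identify the limit of its extension, and give the sharp rate in effective dimension at least three.
- We prove consistency of the sign partition without the degree condition. For similarities such as the Gaussian kernel, this completes the generic picture for spectral bisection in every dimension.
- We give an example in which the signs of a spike recover two clusters exactly, and a one-dimensional example in which the partition has no limit.

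## 2 Preliminaries

Let $x_1,\dots,x_n$ be independent draws from a distribution $\rho$ on a compact set $\mathcal X\subset\mathbb R^N$, with empirical measure $\rho_n$. For a symmetric positive similarity $W$, write $W_y=W(\cdot,y)$. The population and empirical degree functions are
$$d=\int W_y\,d\rho(y),\qquad d_n=\frac1n\sum_jW_{x_j}.$$
Put $d_0=\min_{\mathcal X}d$ and $e=d-d_0$.

The unnormalized Laplacian is $\mathbf L=\mathbf D-\mathbf W$, where $\mathbf D=\operatorname{diag}(d_n(x_i))$ and $\mathbf W_{ij}=W(x_i,x_j)/n$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$. For $k\ge2$, an eigenvector $\mathbf u$ of $\lambda_k$ satisfies $\sum_ju_j=0$ and
$$(d_n(x_i)-\lambda_k)u_i=h_n(x_i),\qquad h_n:=\frac1n\sum_ju_jW_{x_j}.\tag{1}$$
We call $h_n$ the *extension* of $\mathbf u$. The usual Nyström extension is $h_n/(d_n-\lambda_k)$.

The population Laplacian is $Uf=d\cdot f-Sf$, where $Sf=\int W_yf(y)\,d\rho(y)$. Its essential spectrum on $L^2(\rho)$ is the range of $d$. Let $K_0\ge1$ be the number of its eigenvalues below $d_0$, counted with multiplicity.

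If $k\le K_0$ and the $k$-th eigenvalue of $U$ is simple, the suitably scaled eigenvector converges almost surely to the eigenfunction, uniformly over the sample [von Luxburg et al., 2008]. We study the remaining case, $k>K_0$.

## 3 Convergence Rates

**Assumption 1.** The set $\mathcal X$ is a compact smooth submanifold of dimension $p\ge1$, possibly disconnected and possibly with boundary. The measure $\rho$ has a continuous positive density. The function $W$ is smooth and symmetric on $\mathbb R^N\times\mathbb R^N$, and positive on $\mathcal X\times\mathcal X$.

**Assumption 2.** The function $d$ has a unique minimizer $x_0$ on $\mathcal X$, and one of the following holds.

- The point $x_0$ is interior, and the Hessian of $d|_{\mathcal X}$ at $x_0$ is positive definite. We set $q=p$.
- The point $x_0$ is on the boundary, the inward derivative of $d$ is positive there, and the Hessian of $d|_{\partial\mathcal X}$ at $x_0$ is positive definite. We set $q=p+1$.

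**Assumption 3.** The equation $Uf=d_0f$ has no nonzero solution in $L^1(\rho)$.

We do not require $W$ to be positive definite. By the Morse lemma, there are coordinates near $x_0$ in which $e=|y|^2$ in the interior case, and $e=y_1^2+\dots+y_{p-1}^2+y_p$ with $y_p\ge0$ in the boundary case. Hence, for constants $C,c_0>0$,
$$|x-x_0|^2\le Ce(x)\ \text{ on }\mathcal X,\qquad F(t):=\rho(e\le t)\sim c_0t^{q/2}\ \text{ as }t\downarrow0.\tag{2}$$

Following Rosasco et al. [2010], we use an auxiliary Sobolev space $\mathcal H=H^m(B)$, where $B\supset\mathcal X$ is an open ball and $m>N/2+2$ is an integer. Its norm $\|\cdot\|$ dominates the $C^2$ norm up to a constant. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$.

### 3.1 The Continuous Solution

Put $V_y=W_y-W_{x_0}$. Smoothness and (2) give $\|V_y\|\le Ce(y)^{1/2}$. Since the entries of $\mathbf u$ sum to zero,
$$h_n=\frac1n\sum_ju_jV_{x_j}.\tag{3}$$
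Equations (1) and (3) lead us to the operator
$$(Tg)(x)=\int\frac{W(x,y)-W(x,x_0)}{d(y)-d(x_0)}\,g(y)\,d\rho(y).$$

**Proposition 1.** *Under Assumptions 1 and 2 with $q\ge2$, the operator $T$ is compact on $\mathcal H$, and the following hold.*

*(a) Under Assumption 3, the solutions of $Th=h$ form a one-dimensional space.*

*(b) Let $\bar d=\int d\,d\rho$. The similarities $W^\theta(x,y)=\theta W(x,y)+(1-\theta)d(x)d(y)/\bar d$ all have degree function $d$. They satisfy Assumption 3 for all but finitely many $\theta\in[0,1]$.*

**Remark 1.** Adding $\phi(x)+\phi(y)$ to $W$ changes $d$ by $\phi$ plus a constant. By the density of Morse functions, an arbitrarily small change of $W$ therefore enforces Assumption 2. For $q\ge2$, part (b) does the same for Assumption 3. This is the sense in which the assumptions are generic.

Fix a solution $h$ of $Th=h$ with $\|h\|=1$. Let $\ell_n=\log n$ if $q=2$, and $\ell_n=1$ if $q>2$.

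**Theorem 1.** *Suppose Assumptions 1–3 hold with $q\ge2$, and fix $k>K_0$. With probability tending to one, $h_n\neq0$. Scale $\mathbf u$ so that $\|h_n\|=1$ and $\langle h_n,h\rangle_{\mathcal H}\ge0$.*

*(a) The extension satisfies $\|h_n-h\|=O_P(\ell_nn^{-1/q})$.*

*(b) Let $u_*$ be the entry of largest magnitude, and $x_*$ its sample point. Then $u_*^2/\sum_ju_j^2\to1$ in probability, and $|x_*-x_0|=O_P(n^{-1/q})$.*

*(c) Suppose $q\ge3$, and $\|V_y\|_\infty\ge c|y-x_0|$ for some $c>0$ and all $y\in\mathcal X$ near $x_0$. For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, with probability at least $1-\delta$,*
$$\inf_{a\in\mathbb R}\|h_n-ah\|_\infty\ge c_\delta n^{-1/q}.$$

**Remark 2.** The Gaussian kernel satisfies the condition in (c). The rate thus deteriorates with the dimension even at a fixed bandwidth. The proof in Appendix C shows that the dominant error comes from the distance between the spike and $x_0$.

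### 3.2 The Discrete Solution

We compare the sample partition and its out-of-sample extension with the signs of $h$:
$$\hat E_n=\frac1n\#\{i:h(x_i)\ne0,\ u_ih(x_i)\le0\},\qquad E_n=\rho(h\ne0,\ h_nh\le0).$$

**Theorem 2.** *In the setting of Theorem 1, $\hat E_n+E_n\to0$ in probability. If also $\rho(|h|\le t)=O(t)$ as $t\downarrow0$, then*
$$\hat E_n+E_n=O_P(\ell_nn^{-1/q}).$$

**Remark 3.** As with isolated eigenvalues, nothing is asserted on the zero set of the limit. This set is null for a Gaussian kernel on a domain of $\mathbb R^N$, because $h$ is then analytic. The limit does not depend on $k$: all eigenvectors of fixed index beyond $K_0$ yield the same limiting partition, although they are orthogonal.

**Remark 4.** The rounding rule matters. Suppose $K_0=1$ and normalize the Fiedler vector to unit length. By Theorem 1(b), isolating the spike has $2$-means cost $o_P(1)$, whereas every other bipartition costs at least $1/2-o_P(1)$. So $2$-means returns a singleton, even when the signs are informative.

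**Corollary 1.** *Suppose Assumptions 1–3 hold and $W(x_0,x_0)>d_0$. If $K_0\ge2$, suppose the second eigenvalue of $U$ is simple. Then, in every dimension, the sign partition of the Fiedler vector converges to that of a fixed nonzero continuous function, in the sense that the corresponding $\hat E_n$ tends to zero in probability.*

The inequality $W(x_0,x_0)>d_0$ holds for every Gaussian kernel. Theorem 2 and Corollary 1 are proved in Appendix D.

## 4 Examples

### 4.1 Exact Recovery from a Spike

For a product similarity $W(x,y)=\phi(x)\phi(y)$, the function $h$ is a multiple of $d$, so the limiting partition is trivial. The example $W(x,y)=xy$ of von Luxburg et al. [2008] has this form. Other similarities can behave very differently.

**Theorem 3.** *Let $v$ be a unit vector in $\mathbb R^4$, and let $\mathcal X_\pm=\{x\in S^3:\pm\langle x,v\rangle\ge1/2\}$. Let $\rho$ be uniform on each cap, with masses $0.95$ on $\mathcal X_+$ and $0.05$ on $\mathcal X_-$. For every sufficiently large fixed Gaussian bandwidth, $K_0=1$, and one entry of the Fiedler vector carries a $1-o_P(1)$ fraction of its squared norm. Nevertheless, with probability tending to one, its signs separate the two caps without error.*

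### 4.2 Inconsistency in Dimension One

The restriction $q\ge2$ in Theorem 2 cannot be removed.

**Theorem 4.** *Let $\rho$ be uniform on $[-1,1]$ and $W(x,y)=(1+x^2)(1+y^2)+xy/3$. Assumptions 1–3 hold with $q=1$, and $K_0=1$. For every sufficiently small $\epsilon>0$, the following event has probability bounded away from zero as $n\to\infty$: apart from one sample point, the signs of the Fiedler vector split the sample at a threshold in $[-20\epsilon,-5\epsilon]$. Consequently, the partition does not converge in probability to any fixed partition.*

The proofs are in Appendices E and F.

## 5 Conclusions

We have determined the limit of unnormalized spectral clustering when the degree condition fails. In effective dimension at least two, the eigenvector becomes a spike, while its signs converge to those of the fixed point of $T$. In effective dimension one, the partition can remain random.

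Our analysis does not cover multiple or degenerate minima of the degree function, or the borderline case excluded by Assumption 3. We also do not prove that the logarithm for $q=2$ is necessary.

## Appendix A: Related Work

The closest work is von Luxburg et al. [2008], to which the degree condition and the prediction of Dirac-like eigenvectors are due. Rosasco et al. [2010] treat isolated eigenvalues through extension operators and Hilbert–Schmidt concentration in a Sobolev space. We apply their device to $T$.

García Trillos and Slepčev [2018] and Ageev and Aizenbud [2026] let the bandwidth shrink, which leads to a differential operator with discrete spectrum. Deng et al. [2021] and Bhaskara et al. [2024] analyze the signs of the Fiedler vector in block models. They use equation (1) in regimes where the degrees stay above the second eigenvalue.

Localization has been studied in physics for network Laplacians [Hata and Nakao, 2017] and for rank-one perturbations of random diagonal matrices [Ossipov, 2013]. Coville [2013] constructs positive principal eigenmeasures of nonlocal operators, consisting of a singular part and a density. Our limit has a similar structure, but it describes sign-changing eigenvectors of a random sample.

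## Appendix B: Proof of Proposition 1

The operator $g\mapsto g(y)V_y/e(y)$ has Hilbert–Schmidt norm at most $Ce(y)^{-1/2}$. This is integrable by (2), so $T$ is compact.

**(1).** Let $\Lambda g=\int g\,d\rho$. Since $\Lambda V_y=e(y)$, we have $\Lambda T=\Lambda$.

Let $\Phi\in\mathcal H^*$ be any functional with $\Phi T=\Phi$. Then $\Phi g=\int fg\,d\rho$, where $f(y)=\Phi(V_y)/e(y)$ belongs to $L^1(\rho)$. Taking $g=V_y$ gives $ef=Sf-Sf(x_0)$. Since $S1=d$, the function $f_0=f-Sf(x_0)/d_0$ satisfies $ef_0=Sf_0$, that is, $Uf_0=d_0f_0$.

By Assumption 3, $f$ is constant, so $\Phi$ is a multiple of $\Lambda$. The Fredholm alternative proves (a). Since $I-T$ has closed range, we also obtain
$$\|g-h\|\le C\|(I-T)g\|\quad\text{whenever }\|g\|=1,\ \langle g,h\rangle_{\mathcal H}\ge0.\tag{4}$$

**(2).** Integration shows that $W^\theta$ has degree function $d$. Its operator is $T^\theta=\theta T+(1-\theta)(d/\bar d)\Lambda$.

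Suppose $f$ violates Assumption 3 for $W^\theta$. Integrating the eigenvalue equation gives $\int f\,d\rho=0$. Hence $g=S^\theta f$, which equals $ef$ on $\mathcal X$, is a nonzero fixed point of $T^\theta$. If $q>2$, then $\int g/e\,d\rho=0$. If $q=2$, then $g(x_0)=0$, since $g/e$ is integrable and $1/e$ is not. In either case, a fixed bounded functional $\Psi$ with $\Psi d>0$ annihilates $g$.

For all but finitely many $\theta\in[0,1]$, the operator $I-\theta T$ is invertible, and $g$ must then be a nonzero multiple of $(I-\theta T)^{-1}d$. The function $\theta\mapsto\Psi(I-\theta T)^{-1}d$ is meromorphic on $\mathbb C$ and nonzero at $0$. It has finitely many zeros in $[0,1]$, which proves (b). ∎

## Appendix C: Proof of Theorem 1

Write
$$t_n=n^{-2/q}\ge1/n,\quad e_j=e(x_j),\quad\Delta_j=d_n(x_j)-\lambda_k,\quad\tau=d_n(x_0)-\lambda_k,\quad s=|\tau|+t_n.$$
Constants may depend on $W,\rho,k$ and the failure probability $\delta$. We first show that at most one denominator $\Delta_j$ is unusually small.

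**Lemma 1.** *For every $\delta>0$ there are a constant $C$ and a deterministic sequence $s_n\to0$ such that, for large $n$, with probability at least $1-\delta$:*

*(i) $\rho_n(e\le t)\le Ct^{q/2}$ for all $t>0$;*

*(ii) $s\le s_n$, and $|\Delta_j-e_j-\tau|\le Cn^{-1/2}e_j^{1/2}$ for all $j$;*

*(iii) at most $C$ indices have $\Delta_j\le0$;*

*(iv) some index $*$ satisfies $e_*\le Ct_n$, and $|\Delta_j|\ge(e_j+s)/C$ for all $j\ne*$.*

*Proof.* We intersect finitely many events, each with arbitrarily small failure probability.

**(1).** For an empirical distribution function $F_n$, Daniels' inequality states that $\mathbb P(\sup_tF_n(t)/F(t)>a)\le1/a$ [Daniels, 1945]. Together with (2), this gives (i).

Independence gives $\mathbb E\|d_n-d\|^2\le C/n$. By the Sobolev embedding and (2), we may therefore assume
$$|d_n(x)-d_n(x_0)-e(x)|\le An^{-1/2}e(x)^{1/2}\quad\text{on }\mathcal X,\tag{5}$$
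for a constant $A\ge1$. This is the second part of (ii).

By (2), the $k$ smallest values of $e_j$ are $O_P(t_n)$. The min–max principle on their coordinate vectors bounds $\lambda_k$ by the largest of their degrees plus $Ck/n$. After increasing $A$, we thus have
$$\tau\ge-At_n,\qquad\min_je_j\le At_n.\tag{6}$$

**(2).** We claim that $\liminf\lambda_k\ge d_0$ almost surely. Almost surely, $\rho_n\to\rho$ weakly and $d_n\to d$ uniformly. Suppose that $\lambda_k\le d_0-\epsilon$ along a subsequence.

Choose the first $k$ eigenvectors orthonormal in $L^2(\rho_n)$. Their Nyström extensions interpolate them, and are uniformly bounded and equicontinuous on $\mathcal X$. Along a further subsequence, they converge uniformly to $k$ orthonormal eigenfunctions of $U$ with eigenvalues below $d_0$. This contradicts $k>K_0$. The claim and (6) complete (ii).

**(3).** Put $M=16A^2$ and $I=\{j:e_j\le Mt_n\}$. This set is nonempty by (6) and has bounded size by (i). We show that, for small $\eta>0$ and outside an event of small probability,
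$$|d_n(x_i)-d_n(x_j)|\ge\eta t_n\quad\text{for distinct }i,j\in I.\tag{7}$$

First suppose that $q>2$, or that $p=1$ and $x_0$ is on the boundary. Then $d_n(x_j)-d_n(x_0)=e_j+o_P(t_n)$ uniformly on $I$. For $q>2$ this follows from (5). For $p=1$ it follows from $|x_j-x_0|\le Ce_j$ and $\|d_n-d\|=O_P(n^{-1/2})$.

The expected number of pairs in $I$ with $|e_i-e_j|\le2\eta t_n$ is at most
$$nF(Mt_n)\sup_{0\le a\le M}n\rho(|e-at_n|\le2\eta t_n).$$
Its upper limit is $O(\eta)$, because $nF(at_n)\to c_0a^{q/2}$ locally uniformly in $a\ge0$.

In the remaining case, $p=2$, the point $x_0$ is interior, and $t_n=1/n$. Let $y_j$ be the Morse coordinates of $x_j$. Let $2b_{ij}$ be the gradient at the origin, in these coordinates, of $n^{-1}\sum_{l\ne i,j}W_{x_l}$. It differs from the gradient of $d_n$ by $O(1/n)$. Taylor expansion of $d_n-d$ gives, uniformly for $i,j\in I$,
$$d_n(x_i)-d_n(x_j)=|y_i+b_{ij}|^2-|y_j+b_{ij}|^2+o_P(t_n).$$
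Condition on all points except $x_j$. The main term has magnitude at most $2\eta t_n$ only if $y_j$ lies in a fixed annulus or disc of area at most $4\pi\eta t_n$. The expected number of such pairs is at most $Cn^2F(Mt_n)\eta t_n=O(\eta)$. This proves (7).

**(4).** For $j\notin I$, the right side of (5) is at most $e_j/4$, and $\tau\ge-e_j/16$. Hence
$$\Delta_j\ge(e_j+|\tau|)/2\ge(e_j+s)/4.$$
This proves (iii), and also (iv) outside $I$.

Let $*$ minimize $|\Delta_j|$ over $I$. For any other $j\in I$, inequality (7) gives $|\Delta_j|\ge\eta t_n/2$, and (ii) gives $|\tau|\le|\Delta_j|+Ct_n$. Thus $e_j+s\le C|\Delta_j|$. ∎

*Proof of Theorem 1.* We work on the event of Lemma 1, and $*$ denotes the index in (iv). Step (3) below shows that it carries the largest entry.

By (i), (2) and the layer-cake formula, every nonincreasing $\phi\ge0$ satisfies
$$\int\phi(e)\,d\rho_n+\int\phi(e)\,d\rho\le C\int_0^1\phi(t)t^{q/2-1}\,dt.\tag{8}$$

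If $h_n=0$, then (1) and (iv) force $u_j=0$ for $j\ne*$. The zero sum then forces $\mathbf u=0$. So $h_n\ne0$, and after scaling we have
$$|u_j|\le\frac{C}{e_j+s}\quad(j\ne*),\qquad\frac{|u_*|}{n}\le\frac1n\sum_{j\ne*}|u_j|\le C\ell_n.\tag{9}$$

**(1). Approximate fixed point.** By (3),
$$(I-T)h_n=\underbrace{\frac{u_*}{n}V_{x_*}}_{\mathcal A}+\underbrace{\frac1n\sum_{j\ne*}u_jV_{x_j}-T_nh_n}_{\mathcal B}+\underbrace{(T_n-T)h_n}_{\mathcal C},\qquad T_ng:=\frac1n\sum_j\frac{g(x_j)V_{x_j}}{e_j+t_n}.$$
Define the increasing function
$$\omega(s)=\int_0^1\frac{s\,t^{(q-3)/2}}{t+s}\,dt.$$
Substituting $t=sa$ shows that $\omega(s)\le\pi\sqrt s$. By dominated convergence, $\omega(s)=o(\sqrt s)$ as $s\downarrow0$ when $q>2$.

For term $\mathcal A$, (9) and (iv) give $\|\mathcal A\|\le C\ell_n\sqrt{t_n}$.

For term $\mathcal B$, parts (ii) and (iv) give, for $j\ne*$,
$$\|V_{x_j}\|\left|\frac1{\Delta_j}-\frac1{e_j+t_n}\right|\le C\frac{\sqrt{e_j}\,(s+\sqrt{e_j/n})}{(e_j+s)(e_j+t_n)}\le\frac{Cs}{\sqrt{e_j}(e_j+s)}+\frac{Cn^{-1/2}}{e_j+t_n}.$$
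The term $j=*$ of $T_nh_n$ has norm at most $C/(n\sqrt{t_n})\le Cn^{-1/2}$. So (8) yields $\|\mathcal B\|\le C(\omega(s)+\ell_nn^{-1/2})$.

For term $\mathcal C$, the operator $T_n$ is a mean of independent Hilbert–Schmidt operators. By (8),
$$\mathbb E\|T_n-\mathbb ET_n\|_{HS}^2\le\frac Cn\int\frac{d\rho}{e+t_n}\le\frac{C\ell_n}n,\qquad\|\mathbb ET_n-T\|_{HS}\le C\omega(t_n).$$
Outside a further event of probability $\delta$, we conclude that
$$\|\mathcal B\|+\|\mathcal C\|\le C(\omega(s)+\ell_nn^{-1/2}).\tag{10}$$
Inequality (4) now gives
$$\|h_n-h\|\le C\varepsilon_n,\qquad\varepsilon_n:=\sqrt s+\ell_n\sqrt{t_n}\to0.\tag{11}$$

**(2). Size of the spike.** We use the identity
$$-\frac{u_*}n=\frac1n\sum_{j\ne*}\frac{h_n(x_j)}{\Delta_j}.\tag{12}$$

*Case 1: $q>2$ or $h(x_0)=0$.* Here $h/e\in L^1(\rho)$. We show that (12) converges in probability to $\kappa=\int h/e\,d\rho$.

By (8), replacing $h_n$ with $h$ costs at most $C\varepsilon_n\log(1+1/s)$. This tends to zero because $t_n\le s\le s_n$. Fix a small $r>0$. The terms with $e_j\le r$ contribute at most $Cr^{q/2-1}$ if $q>2$. If $q=2$, they contribute at most $C\sqrt r$, since $|h|\le C\sqrt e$. The other terms converge to $\int_{e>r}h/e\,d\rho$ by (ii) and the law of large numbers. Letting $r\downarrow0$ proves the convergence.

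Moreover, $\kappa\ne0$. Otherwise $f=h/e$ would satisfy $ef=Th=Sf$. Assumption 3 would give $f=0$, and hence $h=Th=0$.

*Case 2: $q=2$ and $h(x_0)\ne0$.* By (11), we can choose $r,c>0$ such that, for large $n$, $h_n$ has one sign and magnitude at least $c$ on $\{e\le r\}$. In (12), the terms with $e_j>r$ have a bounded total. So do the terms with $\Delta_j\le0$, by (iii), (iv) and $nt_n=1$.

The remaining terms have a common sign. For every fixed $r'>0$, their total magnitude is at least $c\int_{r'<e\le r}d\rho/e-o_P(1)$. Since $\int d\rho/e=\infty$, we get $|u_*|/n\to\infty$ in probability.

In both cases, $|u_*|\ge n/C$ outside an event of vanishing probability. Equation (1) gives $|\Delta_*|\le C/n$. Parts (ii) and (iv) then give $s\le Ct_n$. Substituting this in (11) proves (a).

**(3). Localization.** By (8) and (9),
$$\sum_{j\ne*}u_j^2\le Cn\int_0^1\frac{dt}{(t+t_n)^2}\le\frac{Cn}{t_n}.$$
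This is $o_P(u_*^2)$ when $q>2$, and also in Case 2.

If $q=2$ and $h(x_0)=0$, then $h_n(x_j)^2\le C(e_j+\varepsilon_n^2)$. The bound improves to $C(n\log n+n^2\varepsilon_n^2)=o(n^2)$. Finally, $|x_*-x_0|\le C\sqrt{t_n}$ by (2). This proves (b).

**(4). Lower bound.** For $q\ge3$, step (2) and (10) give
$$(I-T)h_n=-\kappa V_{x_*}+o_P(n^{-1/q}).$$
Consider the event that some sample point has both $e_j\le Ct_n$ and $|x_j-x_0|\le\eta n^{-1/q}$. In Morse coordinates, a union bound shows that its probability is $O(\eta^p)$ in the interior case. In the boundary case it is $O(\eta^{p-1})$, and there $p\ge2$.

Thus $\|(I-T)h_n\|_\infty\ge c'n^{-1/q}$ with probability arbitrarily close to one, for a small enough $c'>0$. The operator $T$ is also bounded on $C(\mathcal X)$, and $(I-T)h_n=(I-T)(h_n-ah)$ for every $a$. This proves (c). ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $\delta>0$. By (1) and Lemma 1(iii), $u_i$ and $h_n(x_i)$ have the same sign for all but $C$ indices. By Theorem 1(a), $\|h_n-h\|_\infty\le r_n:=C\ell_nn^{-1/q}$. For a suitable $C$ and large $n$, both statements hold with probability at least $1-\delta$. On this event,
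$$\hat E_n\le C/n+\rho_n(0<|h|\le r_n),\qquad E_n\le\rho(0<|h|\le r_n).$$
The empirical term has expectation $\rho(0<|h|\le r_n)$. This tends to zero, and is $O(r_n)$ under the additional hypothesis. Markov's inequality completes the proof. ∎

*Proof of Corollary 1.* If $K_0\ge2$, the result quoted in Section 2 applies. If $K_0=1$ and $q\ge3$, Theorem 2 applies. It remains to show that $q\le2$ forces $K_0\ge2$.

In that case, $Z_r=\int(e+r)^{-1}d\rho\to\infty$ as $r\downarrow0$. The probability densities $g_r=(e+r)^{-1}/Z_r$ concentrate at $x_0$, and $\int eg_r^2\,d\rho\le1/Z_r$. The function $f_r=g_r-1$ is orthogonal to the constants, and
$$\langle f_r,(U-d_0)f_r\rangle_\rho=\int eg_r^2\,d\rho-\langle g_r,Sg_r\rangle_\rho+d_0\longrightarrow d_0-W(x_0,x_0)<0.$$
The min–max principle gives $K_0\ge2$. ∎

## Appendix E: Proof of Theorem 3

**(1). A linear similarity.** First take $W(x,y)=2+\langle x,y\rangle$. Put $\zeta(x)=\langle x,v\rangle$ and $\mu=\int\zeta\,d\rho\ge0.45$. Then $x_0=-v$, $e=\mu(1+\zeta)$ and $q=3$.

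On $\mathcal X_-$, the variable $t=1+\zeta$ has density proportional to $\sqrt{t(2-t)}$ on $[0,1/2]$. The mean of $1/t$ there is at most $6\sqrt{4/3}<7$. Hence the convex function $\psi(a)=\int(1+a\zeta)^{-1}d\rho$ satisfies
$$\psi(0)=1,\qquad\psi(1)\le0.95\cdot\tfrac23+0.05\cdot7<1.$$
It follows that $\psi<1$ on $(0,1]$.

Suppose $f\in L^1(\rho)$ has mean zero and $(e+\tau)f=Sf$ for some $\tau\ge0$. With $c=1+\tau/\mu$ and $b=\int yf(y)\,d\rho(y)$, this reads
$$f(x)=\frac{\langle x,b\rangle}{\mu(c+\zeta(x))}.$$
Insert this in the definition of $b$. By rotational symmetry, the component of $b$ orthogonal to $v$ equals itself times
$$\int\frac{1-\zeta^2}{3\mu(c+\zeta)}\,d\rho\le\frac{1-\mu}{3\mu}<1,$$
so it vanishes. If $b\ne0$, the condition $\int f\,d\rho=0$ then gives $\psi(1/c)=1$, which is impossible. Therefore $f=0$.

The eigenvalue zero is simple because $W>0$, and eigenfunctions of nonzero eigenvalues have mean zero. This proves $K_0=1$ and Assumption 3. Symmetry also gives
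$$(T\zeta)(x)=\Big\langle x,\int\frac{(y+v)\zeta(y)}{\mu(1+\zeta(y))}\,d\rho(y)\Big\rangle=\zeta(x),$$
so $h$ is a multiple of $\zeta$.

**(2). The Gaussian similarity.** Let $W^\gamma(x,y)=2+(\exp(\gamma\langle x,y\rangle)-1)/\gamma$. On the sphere, $\exp(-\gamma|x-y|^2/2)=aW^\gamma+a'$ with $a>0$. On mean-zero vectors and functions, the two Laplacians differ by an increasing affine map. They therefore have the same Fiedler vector and the same $K_0$.

As $\gamma\downarrow0$, $W^\gamma\to W$ with all derivatives on bounded sets. By symmetry, $-v$ remains a critical point of the degree function on the sphere. So it is the unique nondegenerate minimizer for small $\gamma$, and $e^\gamma/e\to1$ uniformly.

Suppose that, along a sequence $\gamma\to0$, there were mean-zero solutions of $(e^\gamma+\tau_\gamma)f_\gamma=S^\gamma f_\gamma$ with $\tau_\gamma\ge0$ and $\|f_\gamma\|_{L^1}=1$. The right sides are bounded and equicontinuous, and the $\tau_\gamma$ are bounded. Since $1/e\in L^1(\rho)$, dominated convergence would give a subsequence converging in $L^1$ to a solution excluded in step (1).

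Thus $K_0=1$ and Assumption 3 hold for small $\gamma$. Also $T^\gamma\to T$ in norm, so (4) gives $h^\gamma\to h$ up to sign. For small $\gamma$, the function $h^\gamma$ is bounded away from zero on $\mathcal X$ and has opposite signs on the two caps.

**(3). Exact recovery.** Fix such a $\gamma$. Testing $\mathbf L$ on the centered $i$-th coordinate vector gives Fiedler's bound
$$\lambda_2\le\frac{nd_n(x_i)-W^\gamma(x_i,x_i)}{n-1}<d_n(x_i).$$
The last inequality holds almost surely because $W^\gamma$ is maximal exactly on the diagonal. By (1), every $u_i$ has the sign of $h_n(x_i)$. Parts (a) and (b) of Theorem 1 finish the proof. ∎

## Appendix F: Proof of Theorem 4

Here $e=4x^2/3$, so Assumptions 1 and 2 hold with $q=1$. Suppose $f\in L^1(\rho)$ has mean zero and $(e+\tau)f=Sf$ with $\tau\ge0$. Its even part is a multiple of a positive function, so it vanishes. Its odd part is $\beta x/(e+\tau)$, where $3\beta=\beta\int x^2/(e+\tau)\,d\rho$. The integral is at most $3/4$, so $\beta=0$. This proves $K_0=1$ and Assumption 3.

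Let $\bar x$ be the sample mean, $a_n=1+n^{-1}\sum_jx_j^2$, and $z=-\bar x/(6a_n)$. Then $d_n(x)$ equals $a_n(x-z)^2$ plus a constant. Put $\xi_j=n(x_j-z)$, and fix $\epsilon<1/10$.

**(1). An event of positive probability.** Let $G$ be the event that $|\bar x|+|a_n-4/3|\le n^{-1/4}$ and that, after relabeling,
$$\xi_1\in[\epsilon,2\epsilon],\quad\xi_2\in[3\epsilon,4\epsilon],\quad\min_{j\ge3}|\xi_j|\ge1,\quad\sum_{j\ge3}\xi_j^{-2}\le3,\quad\Big|\sum_{j\ge3}\xi_j^{-1}\Big|\le3.$$
We show that $\liminf\mathbb P(G)>0$.

Call a point inner if $|x_j|\le b:=n^{-2/5}$, and outer otherwise. Let $\tilde z$ be the value of $z$ after all inner points are moved to zero, and put $\tilde\xi_j=n(x_j-\tilde z)$. The sum of the inner points is centered with variance at most $nb^3\to0$. Their sum of squares has mean at most $nb^3$. Hence $n(z-\tilde z)=o_P(1)$ and $\tilde z=O_P(n^{-1/2})$.

For the outer points, $\sum\tilde\xi_j^{-2}=O_P(1/(nb^2))=o_P(1)$. Also,
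$$\sum\tilde\xi_j^{-1}=\frac1n\sum x_j^{-1}+O_P(n^{-1/2}/b)=o_P(1),$$
because the first term on the right is centered with variance at most $1/(nb)$.

Condition on the outer points. There are $(1+o_P(1))nb$ inner points. Their $\tilde\xi_j$ are independent and uniform on an interval with endpoints $\pm nb(1+o_P(1))$. With probability tending to $\exp(-2)\epsilon^2/16$, exactly two of them lie in $[-2,2]$, one in the middle half of $[\epsilon,2\epsilon]$ and one in the middle half of $[3\epsilon,4\epsilon]$.

Given this, the sum of $\tilde\xi_j^{-2}$ over the other inner points has mean $1/2+o_P(1)$. The sum of $\tilde\xi_j^{-1}$ has mean $o_P(1)$ and variance at most $1/2+o_P(1)$. By the Markov and Chebyshev inequalities, both have magnitude at most $2$ with conditional probability at least $5/8-o_P(1)$. The common shift from $\tilde\xi_j$ to $\xi_j$ is $o_P(1)$, so $\liminf\mathbb P(G)>0$.

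We now work on $G$.

**(2). Location of the eigenvalue.** Write $\Delta_j=d_n(x_j)-\lambda_2=a_n(\xi_j^2-w)/n^2$ for a real number $w$. Since $\mathbf W$ is positive semidefinite, $\lambda_2$ is at most the second smallest degree. Thus $w\le\xi_2^2$, and at most one $\Delta_j$ vanishes. As in Appendix C, this implies $h_n\ne0$.

Using the zero sum, we have $h_n(x)=\beta_1(1+x^2)+\beta_2x$, where
$$\beta_1=\frac1n\sum_ju_j(x_j^2-x_1^2),\qquad3\beta_2=\frac1n\sum_ju_j(x_j-x_1).$$
Equation (1) gives $n^{-1}\sum_j\Delta_ju_j^2=\beta_1^2+3\beta_2^2$.

If $w<\xi_1^2$, then every $\Delta_j$ is positive and exceeds $a_n(\xi_j^2-\xi_1^2)/n^2$. Applying Cauchy–Schwarz to $\beta_1$ and $\beta_2$ would give
$$1\le\frac1{na_n}\sum_{j\ge2}\frac{\xi_j-\xi_1}{\xi_j+\xi_1}\Big((x_j+x_1)^2+\frac13\Big)\le\frac12\cdot\frac{1+2\epsilon}{1-2\epsilon}+o(1)<1.$$
Hence $\xi_1^2\le w\le\xi_2^2$ for large $n$.

**(3). Location of the cut.** Normalize $\beta_1^2+\beta_2^2=1$, and put $v_j=a_nu_j/n^2$. Then
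$$\sum_jv_j=0,\qquad\sum_jv_j\xi_j=4\beta_2+o(1),\qquad(\xi_j^2-w)v_j=h_n(z)+h_n'(z)\frac{\xi_j}n+\beta_1\frac{\xi_j^2}{n^2}.$$
Here $h_n(z)=\beta_1+o(1)$ and $h_n'(z)=\beta_2+o(1)$.

On $G$, both $P=\sum_{j\ge3}1/(\xi_j^2-w)$ and $Q=\sum_{j\ge3}\xi_j/(\xi_j^2-w)$ have magnitude at most $6$. Furthermore,
$$\sum_{j\ge3}\frac{\xi_j^2}{\xi_j^2-w}=n-2+wP,\qquad\sum_{j\ge3}\frac{\xi_j^3}{\xi_j^2-w}=\sum_{j\ge3}\xi_j+wQ=o(n^2).$$
Eliminating the $v_j$ with $j\ge3$ leaves
$$v_1+v_2=-\beta_1P+o(1),\qquad v_1\xi_1+v_2\xi_2=3\beta_2-\beta_1Q+o(1),\tag{13}$$
together with $(\xi_i^2-w)v_i=\beta_1+o(1)$ for $i=1,2$.

Since $5\epsilon^2\le\xi_2^2-\xi_1^2\le15\epsilon^2$, one of the two factors $|\xi_i^2-w|$ is at least $5\epsilon^2/2$. With (13), this bounds $|v_1|$, $|v_2|$ and then $|\beta_2|$ by $C_\epsilon|\beta_1|+o(1)$. So $|\beta_1|$ is bounded away from zero, and we may rescale to $\beta_1=1$.

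Now $v_1<0<v_2$, and
$$\frac1{v_2}+\frac1{|v_1|}=(1+o(1))(\xi_2^2-\xi_1^2),\qquad|v_1+v_2|\le6+o(1).$$
It follows that $v_2=2(1+O(\epsilon^2)+o(1))/(\xi_2^2-\xi_1^2)$. The second equation of (13) yields
$$3\beta_2=\frac2{\xi_1+\xi_2}+O(1),$$
with an absolute implied constant once $n$ is large.

For small $\epsilon$, we obtain $1/(10\epsilon)\le\beta_2\le1/(5\epsilon)$. Then $h_n=1+x^2+\beta_2x$ has exactly one root in $[-1,1]$, and it lies in $[-20\epsilon,-5\epsilon]$. Every $u_j$ with $j\ge2$ has the sign of $h_n(x_j)$, which proves the statement about the threshold.

Finally, choose two small values of $\epsilon$ whose intervals are disjoint. The corresponding partitions differ on a set of measure bounded below, even after swapping labels, and each occurs with probability bounded away from zero. They cannot both approach one fixed partition. ∎
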